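# No Speedup for Greedy Peeling: Θ̃(n) Rounds in the k-Machine Model for 2 ≤ k ≤ √n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klauck, Nanongkai, Pandurangan and Robinson introduced the $k$-machine model, in which an $n$-vertex graph is partitioned at random among $k$ machines, and asked how running time scales with $k$. They obtained nearly linear speedup for many problems, among them a batched form of the greedy peeling algorithm for densest subgraph. We show that greedy peeling itself, which repeatedly deletes a vertex of minimum degree, gains essentially nothing from up to $\sqrt n$ machines.

For every constant $\alpha<2$, approximating the density returned by greedy peeling within a factor $\alpha$ takes $\tilde\Omega(\min\{n,n^2/k^2\})$ rounds on $\Theta(\log n)$-bit links. This holds for randomized algorithms, unweighted graphs and arbitrary tie-breaking. Since $O(n)$ rounds always suffice, the complexity is $\tilde\Theta(n)$ for all $2\le k\le\sqrt n$. For every constant $\alpha>2$, it drops to $\tilde O(n/k)$.

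The same lower bound holds for computing a minimum-degree deletion order, a maximum-degree deletion order, or a maximum cardinality search from a given vertex. It shows that the additive term in the Conversion Theorem of Klauck et al. cannot be divided by any power of $k$. The construction also gives a tight $\tilde\Omega(n)$ bound on semi-streaming passes for these problems. The best previous bound for the minimum-degree order was $\tilde\Omega(n^{1/3})$.

## 1 Introduction

The purpose of spreading a graph over more machines is to finish sooner. Klauck et al. [13] made this precise in the $k$-machine model. They gave $\tilde O(n/k)$-round algorithms for minimum spanning trees, PageRank, covering problems and approximate densest subgraph. Later work found speedups better than linear [19, 20]. Every published lower bound that we know for this model also decreases at least linearly in $k$. This leaves open whether a natural graph problem can resist speedup altogether.

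We show that one does, and that it lies next to a problem solved in [13]. *Greedy peeling* repeatedly deletes a vertex of minimum degree and returns the largest density $|E|/|V|$ seen along the way. It is the standard 2-approximation for densest subgraph [8], and its deletion order is the smallest-last ordering of Matula and Beck [16]. Klauck et al. delete low-degree vertices in batches and obtain a $(2+\epsilon)$-approximation of the optimum in $\tilde O(n/k)$ rounds. We prove that no algorithm reproduces the value of the unbatched process at a comparable cost, even within a factor 1.99.

**1.1 Model** There are $k\ge2$ machines, connected pairwise by links that carry $W$ bits per synchronous round. Unless stated otherwise, $W=\Theta(\log n)$. The input is a simple, undirected, unweighted graph on $n$ vertices. Each vertex is assigned independently to a uniformly random machine, which learns its incident edges and the machines holding its neighbors. Local computation is free.

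As in [13], the running time is a worst-case bound, and the error probability on each graph is taken over the partition and the coins. Our lower bounds allow shared randomness and error $1/3$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$.

We consider four problems. In each of them, the algorithm may break ties in any way it likes.

- $\mathsf{GD}_\alpha$ (greedy density): a designated machine outputs a number in $[\mathrm{val}/\alpha,\mathrm{val}]$, where $\mathrm{val}$ is the density returned by some execution of greedy peeling.
- $\mathsf{MinPeel}$: order the vertices by repeatedly deleting a vertex of minimum degree.
- $\mathsf{MaxPeel}$: order them by repeatedly deleting a vertex of maximum degree, as in the greedy vertex cover heuristic.
- $\mathsf{MCS}$ (maximum cardinality search [21]): starting from a given vertex, repeatedly select a vertex with the most selected neighbors.

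For the three orderings, each machine outputs the positions of its own vertices. The lower bounds use only the relative order of two fixed vertices.

**1.2 Our Results and Techniques** Table 1 lists the bounds.

| Problem | Upper bound | Lower bound |
|---|---|---|
| $\mathsf{GD}_\alpha$, constant $1\le\alpha<2$ | $O(n)$ | $\tilde\Omega(\min\{n,n^2/k^2\})$ |
| $\mathsf{GD}_\alpha$, constant $\alpha>2$ | $\tilde O(n/k)$ | |
| $\mathsf{MinPeel}$, $\mathsf{MaxPeel}$, $\mathsf{MCS}$ | $O(n)$ | $\tilde\Omega(\min\{n,n^2/k^2\})$ |

Table 1: Rounds in the $k$-machine model with $W=\Theta(\log n)$ and $2\le k\le n$. The first and third rows are tight up to polylogarithmic factors for $k\le\sqrt n$.

**Lower Bounds.** We construct dense graphs on which an algorithm must either use almost $n$ rounds or communicate almost $n^2$ bits (Theorems 2.1 and 3.1). This excludes polynomial speedup for $k\le\sqrt n$, and linear speedup for $n^\epsilon\le k\le n^{1-\epsilon}$.

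The hard instances follow a pointer through $L$ permutations of $N$ addresses. A graph with a fresh layer for each permutation would have $NL$ vertices. We need both $N$ and $L$ to be $n/\mathrm{polylog}(n)$, so we store the permutations in the edges between vertices indexed by addresses and vertices indexed by times. The greedy process reads an entry by deleting a vertex for the current address. This also changes the degrees belonging to all later times, so we cancel the change by deleting a second vertex with complementary edges.

A Clock Lemma forces the deletions to occur in the intended order under every tie-breaking rule. The last pointer then decides which of two large subgraphs is peeled first, and this changes the returned density by a factor close to 2. To withstand the random partition, every stored bit is encoded as an inner product, part of which is likely to be split between two halves of the machines.

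**Algorithms and Upper Bounds.** The upper bounds are simple (Section 4). We also observe that peeling has a broadcast algorithm with $\tilde O(n)$ broadcasts. The lower bound therefore limits every possible strengthening of the Conversion Theorem of [13].

**1.3 Related Work** Klauck et al. [13] proved an $\Omega(n/k)$ lower bound for spanning tree construction and $\tilde\Omega(n/k^2)$ lower bounds for verification problems. Pandurangan, Robinson and Scquizzato gave an $\tilde O(n/k^2)$ connectivity algorithm [19] and studied PageRank and triangle enumeration [20]. Konrad et al. [14] studied symmetry breaking. Communication under random partitions of the input was studied in [7, 13].

The closest work is that of Assadi, Ghosh, Loff, Mittal and Mukhopadhyay [3], which builds on [2]. They prove that computing the degeneracy in $P$ streaming passes needs $\tilde\Omega(n^2/P^3)$ space. This gives $\tilde\Omega(n^{1/3})$ semi-streaming passes for $\mathsf{MinPeel}$. In their overview they raise the question whether this ordering needs close to $n$ passes. Corollary 3.1 shows that it does. A tradeoff of their form would give only about $(n/k)^{2/3}$ rounds in the $k$-machine model, which is below $n/k$.

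We borrow from [3] the idea of making the peeling order follow pointers, together with the use of twin vertices and of auxiliary vertices that set degrees. The reuse of one pool of address vertices over all steps is the main difference. Our bounds concern the order and the greedy density, and do not improve their bound for the degeneracy itself. Blin et al. [6] recently proved an $\tilde\Omega(\sqrt n)$ bound for degeneracy in the CONGEST model.

P-completeness results for vertex removal processes [1, 11] give conditional evidence that they are sequential. Round lower bounds for pointer chasing go back to work including [18], and compositions of permutations appear in streaming lower bounds such as [4]. We use the lifting theorem of Chattopadhyay et al. [9]. Our final gadget adapts the familiar example of cliques versus a bipartite graph, on which greedy peeling loses a factor 2 (see [12]).

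## 2 Tight Lower Bounds for Greedy Peeling

THEOREM 2.1. (LOWER BOUND FOR PEELING) *Fix $1\le\alpha<2$. For all sufficiently large $n$, all $k\ge2$ and all $W\ge1$, every public-coin algorithm that solves $\mathsf{GD}_\alpha$ or $\mathsf{MinPeel}$ with error at most $1/3$ takes*
$$\Omega\left(\min\left\{\frac{n}{\log^2n},\ \frac{n^2}{k^2W\log^4n}\right\}\right)$$
*rounds.*

Section 2.1 defines a two-party problem. Sections 2.2–2.4 encode it in a graph, and Section 2.5 simulates the machines.

**2.1 Pointer Chasing with Split Tables** Let $\ell$ be large, and put
$$N=2^\ell,\qquad L=N\ell,\qquad R=8\ell,\qquad M=LNR\ell .$$
Let $b=\lceil c_0\log_2M\rceil$, where $c_0\ge8$ is the constant of Theorem A.1. Put $s=2\cdot3^{16}b$ and $p=2s\ell$. Thus $b,s=\Theta(\ell)$ and $p=\Theta(\ell^2)$.

An *address* is an element of $\{0,1\}^\ell$. A *table* $D$ has a *row* of $p$ bits $D(t,a,r,1),\dots,D(t,a,r,p)$ for each time $t\in[L]$, address $a$ and replica $r\in[R]$. Each row is divided into $\ell$ consecutive *cells*, each consisting of $s$ consecutive pairs of bits. The *value* of a cell is the sum modulo 2 of the products of its pairs. There are $M$ cells in all.

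**The distribution $\mu$.** Choose independent uniform permutations $\pi_1,\dots,\pi_L$ of the addresses. Independently for each cell, choose the $h$-th cell of row $(t,a,r)$ uniformly subject to its value being the $h$-th bit of $\pi_t(a)$. Define
$$a_0=0^\ell,\qquad a_t=\pi_t(a_{t-1}),\qquad \beta=\text{the last bit of }a_L .$$

Call a table in the support of $\mu$ *light* if no address occurs more than $R$ times among $a_0,\dots,a_{L-1}$. The addresses $a_1,\dots,a_L$ are independent and uniform. Hence a table fails to be light with probability at most $N(e/8)^{8\ell}=o(1)$.

A *split* marks $b$ pairs in each cell. Alice knows every bit except the second bits of the marked pairs. Bob knows every bit except their first bits. The next lemma is proved in Appendix A.

LEMMA 2.1. (SPLIT TABLES) *There is a constant $c>0$ such that the following holds for all large $\ell$ and every split. A public-coin protocol that outputs $\beta$ with probability at least $0.66$ under $\mu$ uses, in the worst case, at least $cL$ messages or at least $cNLb$ bits.*

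**2.2 A Clock Lemma** Let $U$ be a vertex set partitioned into *classes*. A *schedule* assigns a class $C_\tau$ and an integer threshold $\theta_\tau\ge0$ to each *slot* $\tau=1,\dots,\Lambda$.

A graph $H$ on $U$ *follows* the schedule with *run* $v_1,\dots,v_\Lambda$ if the $v_\tau$ are distinct, each class is an independent set, and for every $\tau$:

- $v_\tau$ belongs to $C_\tau$ and has exactly $\theta_\tau$ neighbors among $v_1,\dots,v_{\tau-1}$;
- every vertex of $C_\tau\setminus\{v_1,\dots,v_\tau\}$ has fewer than $\theta_\tau$ such neighbors.

A schedule is *regular* if three conditions hold. Some graph follows it. The threshold drops by at most one between consecutive slots of the same class. The class $C_\Lambda$ has no other slot.

Now give each vertex $v$ of a graph an integer offset $\mathrm{off}(v)$. Its *score* is its offset plus the number of its neighbors selected so far. A *greedy selection* repeatedly selects an unselected vertex of maximum score, with ties broken arbitrarily.

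LEMMA 2.2. (CLOCK LEMMA) *Fix a regular schedule and an integer $w\ge1$. For every graph $H$ on $U$ there is a graph $H^*$, with offsets in $[-25\Lambda,-1]$, that has the following properties.*

**(a)** *Its vertices are $22\Lambda$ clocks, $w$ copies of each vertex of $C_\Lambda$, and two copies of every other vertex of $U$. Copies of $u$ and $v$ are adjacent exactly when $uv\in E(H)$. The offsets and the edges incident to clocks do not depend on $H$. All copies have offset $-4$, and copies from the same class have the same clock neighbors.*

**(b)** *Suppose that $H$ follows the schedule with run $v_1,\dots,v_\Lambda$. Every greedy selection in $H^*$ begins by selecting exactly the clocks and the copies of $v_1,\dots,v_{\Lambda-1}$, each with score at least $-1$. At that point the copies of $v_\Lambda$ have score $7\Lambda$, and all other unselected vertices have score at most $7\Lambda-2$.*

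*Proof.* We first bound the neighbor counts in terms of the schedule. For a class $C$ and a slot $\tau$, define two numbers.

- If $\tau'$ is the last slot of $C$ before $\tau$, put $A_\tau(C)=\theta_{\tau'}+\tau-\tau'$. If there is none, put $A_\tau(C)=\tau-1$.
- Let $B_\tau(C)$ be the threshold of the first slot of $C$ at or after $\tau$, or $\infty$ if there is none.

Put $m_\tau(C)=\min\{A_\tau(C),B_\tau(C)\}$.

In a run, the number of selected neighbors of a vertex never falls and grows by at most one per slot. It is at most the threshold at every slot of its class that the vertex reaches unselected. Hence each vertex of $C\setminus\{v_1,\dots,v_{\tau-1}\}$ has at most $m_\tau(C)$ neighbors among $v_1,\dots,v_{\tau-1}$. Applying this to $v_\tau$ gives $m_\tau(C_\tau)=\theta_\tau$.

We also have $m_1(C)=0$ and $|m_{\tau+1}(C)-m_\tau(C)|\le1$. Indeed, if $C\ne C_\tau$, then $A$ grows by one and $B$ is unchanged. If $C=C_\tau$, then $A_{\tau+1}(C)=\theta_\tau+1$ and $B_{\tau+1}(C)\ge\theta_\tau-1$.

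Define $P_0(C)=-4$ and
$$P_\tau(C)=7\tau-2m_\tau(C)-4\cdot\mathbf 1[C\ne C_\tau].$$
Then $1\le P_\tau(C)-P_{\tau-1}(C)\le13$.

**Construction.** Slot $\tau$ has nine *tied* clocks and thirteen *ordered* clocks. All $22\Lambda$ clocks form a clique. Join the last $P_\tau(C)-P_{\tau-1}(C)$ ordered clocks of slot $\tau$ to all copies from $C$.

The intended order takes, for each $\tau$ in turn, the tied clocks, the ordered clocks, and the copies of $v_\tau$. Give the tied clocks of slot $\tau$ the *targets* $7\tau-8,\dots,7\tau$, and give each ordered clock the target $7\tau$.

The offset of a clock is its target minus the number of its neighbors that precede it in the intended order. This number depends only on the schedule, since adjacency to clocks is uniform on classes. The offsets lie in $[-25\Lambda,-1]$. The nine tied clocks of a slot have equal offsets and are interchangeable, so we may number them in the order in which they are selected. This proves (a).

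For (b), suppose that the selection has followed the intended order so far. We check that it continues to do so.

**Competing clocks.** Number the clocks in the intended order, and let $\varphi(j)$ be the target of clock $j$ minus $j$. The function $\varphi$ is constant on each tied group and otherwise strictly decreasing.

Suppose that exactly $j-1$ clocks have been selected. A clock $j'\ge j$ still has to gain $j'-j$ clock neighbors before its turn, so its score is at most $\varphi(j')+j$. When clock $j$ is due, its score is $\varphi(j)+j$. It therefore beats every clock outside its tied group. When a copy of $v_\tau$ is due, every remaining clock has score at most $7\tau-1$, the target of the next one.

**Competing copies.** After the ordered clocks of slot $\tau$, consider an unselected copy of $u\in C$. Its score is $P_\tau(C)$ plus twice the number of neighbors of $u$ among $v_1,\dots,v_{\tau-1}$. This score is

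- exactly $7\tau$ if $u=v_\tau$;
- at most $7\tau-2$ for any other $u\in C_\tau$;
- at most $7\tau-4$ if $u\notin C_\tau$.

The last ordered clock is adjacent to all copies. So while the ordered clocks are due, all copies have score below $7\tau$ and do not interrupt them.

For $\tau<\Lambda$, the two copies of $v_\tau$ are selected next. They add nothing to scores in $C_\tau$, and at most two to other scores. All remaining copies thus have score at most $7\tau-2$. This stays true during the next tied group, whose scores are at least $7\tau-1$. The first tied group is also uninterrupted, because $-4<-1$. The three cases above, taken at $\tau=\Lambda$, complete the proof. ∎

**2.3 Reading the Table** We now construct a graph $H(D)$ whose run computes $\beta$.

The cell values of a row can be computed by scanning it with four states. The state after position $i$ consists of the parity of the products of the pairs completed in the current cell, and the $i$-th bit. It is a function $\delta_i(\sigma,e)$ of the previous state $\sigma$ and the $i$-th bit $e$. The initial state is $(0,0)$. At the end of a cell, the first coordinate of the state is the value of that cell.

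**Vertices and classes.**

- A start vertex forms a class by itself.
- For $t\in[L+1]$ and $h\in[\ell]$, there is a class $X_{t,h}=\{x_{t,h}(0),x_{t,h}(1)\}$.
- For $t\in[L]$ and $i\in[p]$, there is a class $Y_{t,i}=\{y_{t,i}(0),y_{t,i}(1)\}$. There is also a class $Q_{t,i}$, with a vertex $z_{t,i}(\sigma,e)$ for each state $\sigma$ and bit $e$. For $i=1$, only the initial state is used.
- For each address $a$ and replica $r$, there is a *reader*, which is the path
$$\mathrm{head}(a,r),\ u(a,r,1),\ \bar u(a,r,1),\ \dots,\ u(a,r,p),\ \bar u(a,r,p),\ \mathrm{tail}(a,r).$$
The vertices in the same position of all readers form a class.
- There is a final class $F=\{f(0),f(1)\}$.

**Further edges.**

1. Join the start vertex to every $x_{1,h}(0)$ and every $\mathrm{head}(a,1)$. Join $\mathrm{tail}(a,r)$ to $\mathrm{head}(a,r+1)$ for $r<R$.
2. For all $t\le L$ and all $h$, join $\mathrm{head}(a,r)$ to $x_{t,h}(e)$ and $\mathrm{tail}(a,r)$ to $x_{t,h}(1-e)$, where $e$ is the $h$-th bit of $a$.
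3. For all $t\le L$, join $u(a,r,i)$ to $y_{t,i}(e)$ and $\bar u(a,r,i)$ to $y_{t,i}(1-e)$, where $e=D(t,a,r,i)$.
4. Join $z_{t,i}(\sigma,e)$ to $y_{t,i}(e)$. If $i<p$, also join it to both vertices $z_{t,i+1}(\delta_i(\sigma,e),\cdot)$. If position $i$ ends the $h$-th cell, join it to $x_{t+1,h}(e')$, where $e'$ is the first coordinate of $\delta_i(\sigma,e)$.
5. Join $x_{L+1,\ell}(e)$ to $f(e)$ for $e\in\{0,1\}$.

Only the edges of type 3 depend on $D$. Each bit chooses one of two perfect matchings on four vertices. In particular, **no vertex degree depends on $D$**.

**The schedule.** The first slot is the start vertex, with threshold 0. Then, for $t=1,\dots,L$, come the slots below. Lines 4–8 are performed together for each $i=1,\dots,p$ in turn.

| Line | Class | Threshold |
|---|---|---|
| 1 | $X_{t,h}$, for each $h$ | $t$ |
| 2 | heads | $\ell t+1$ |
| 3 | $X_{t,h}$, for each $h$ | $t-1$ |
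| 4 | the vertices $u(\cdot,\cdot,i)$ | $t$ |
| 5 | $Y_{t,i}$ | $t$ |
| 6 | $Q_{t,i}$ | $2$, or $1$ if $i=1$ |
| 7 | $Y_{t,i}$ | $t-1$ |
| 8 | the vertices $\bar u(\cdot,\cdot,i)$ | $t+1$ |
| 9 | tails | $\ell t+1$ |

The last two slots are $X_{L+1,\ell}$ and $F$, both with threshold 1. Both $|U|$ and $\Lambda$ are $\Theta(N\ell^3)$.

LEMMA 2.3. (READING LEMMA) *If $D$ is light, then $H(D)$ follows this schedule, and its run ends with $x_{L+1,\ell}(\beta),f(\beta)$. The schedule is regular.*

*Proof.* The classes are independent sets. Let $r_t\le R$ be the number of occurrences of $a_{t-1}$ among $a_0,\dots,a_{t-1}$. We show by induction that step $t$ selects the whole reader $(a_{t-1},r_t)$, both vertices of every $X_{t,h}$ and $Y_{t,i}$, and the vertices $z_{t,i}$ that describe the scan of row $(t,a_{t-1},r_t)$.

Each of the $t-1$ earlier readers contributes exactly one selected neighbor to every vertex of $X_{t,h}$ and of $Y_{t,i}$, because its edges come in complementary pairs. Likewise, each fully selected class $X_{t',h}$ contributes one to every head and tail. Each fully selected class $Y_{t',i}$ contributes one to every $u(\cdot,\cdot,i)$ and $\bar u(\cdot,\cdot,i)$.

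*Line 1.* Both vertices of $X_{t,h}$ receive $t-1$ from earlier readers. The vertex matching the $h$-th bit of $a_{t-1}$ receives one more. This comes from the start vertex if $t=1$, and from the previous scan otherwise.

*Line 2.* An unselected $\mathrm{head}(a,r)$ receives $\ell(t-1)$ from earlier steps and one for each bit on which $a$ agrees with $a_{t-1}$. It receives one more exactly when $r$ is the first unused replica of $a$. Only $\mathrm{head}(a_{t-1},r_t)$ reaches $\ell t+1$.

*Line 3.* The remaining vertex of $X_{t,h}$ still has exactly $t-1$ selected neighbors.

*Lines 4, 8 and 9.* The unselected vertices of these classes receive $t-1$, $t$ and $\ell t$, respectively, from the $X$ and $Y$ classes. Only the vertex in the current reader has a selected predecessor on its path.

*Lines 5 and 7.* Let $e=D(t,a_{t-1},r_t,i)$. The current vertex $u$ raises $y_{t,i}(e)$ to $t$. The other vertex of $Y_{t,i}$ remains at $t-1$ through line 7, since the vertex selected in line 6 is not adjacent to it.

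*Line 6.* A vertex $z_{t,i}(\sigma,e')$ receives one if $e'=e$. For $i>1$, it receives one more if $\sigma$ is the correct state. It has no other selected neighbors.

The cell values of the scanned row are the bits of $a_t$, which continues the induction. The last two slots select $x_{L+1,\ell}(\beta)$ and $f(\beta)$. Finally, within a class, thresholds drop only in lines 3 and 7, and only by one. ∎

**2.4 The Graph $G(D)$** Choose a constant integer $q\ge5$ such that
$$\frac q{q+2}>\alpha\left(\frac12+\frac7q\right).\tag{1}$$
Put $w=2|U|+25\Lambda$, $d=qw$ and $d_0=d+7\Lambda$.

Apply Lemma 2.2 to $H(D)$. The graph $H^*$ has at most $3w$ vertices. Each copy of $f(0)$ or $f(1)$ has degree $7\Lambda+4$ in $H^*$. To see this, take a light table: in part (b), a copy of $f(\beta)$ has all its neighbors selected and has score $7\Lambda$. By part (a), the degree is the same for both final vertices and for all tables.

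We extend $H^*$ by a clique $K$ of size $d+2w$ and by two *chains*. A chain is a sequence of layers in which consecutive layers are completely joined.

- In the *dense chain*, layer 0 consists of the copies of $f(1)$. Layers $1,\dots,q$ are new independent sets of size $d$. The last layer is completely joined to $d$ vertices of $K$.
- In the *sparse chain*, layer 0 consists of the copies of $f(0)$. Layers $1,\dots,2q^2$ are new. The odd layers are cliques of size $d-w$, and the even layers are independent sets of size $w$. The last layer is completely joined to $d-w$ vertices of $K$.

Finally, join each $v\in H^*$ to enough vertices of $K$ to make its degree $d_0-\mathrm{off}(v)$. A copy of $f(1)$ needs no such edges, and a copy of $f(0)$ needs $w$. Every other vertex needs between $d-3w$ and $d+32\Lambda\le|K|$. We choose these edges independently of $D$.

The resulting graph $G(D)$ has $\Theta(N\ell^3)$ vertices. We will use two immediate facts.

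**(F1)** Each vertex of $K$ has at least $d_0+2$ neighbors inside $K$. Each vertex of a new layer has degree at least $d+w-1\ge d_0+2$.

**(F2)** Each vertex of a new layer has at most $d$ neighbors outside the preceding layer.

LEMMA 2.4. (DENSITY GAP) *Let $D$ be light. Every execution of greedy peeling on $G(D)$ deletes all copies of $f(\beta)$ before any copy of $f(1-\beta)$. It returns at least $dq/(q+2)$ if $\beta=0$, and at most $d(1/2+7/q)$ if $\beta=1$. These statements remain true if isolated vertices are added.*

*Proof.* Isolated vertices are deleted first. As long as only vertices of $H^*$ outside the two chains have been deleted after them, each remaining vertex of $H^*$ has degree $d_0$ minus its score. By (F1), all other vertices have degree at least $d_0+2$.

The vertices selected in Lemma 2.2(b) have score at least $-1$, hence degree at most $d_0+1$. So peeling performs a greedy selection until the point described there. The copies of $f(\beta)$ then have degree $d$. Every vertex outside their chain has degree at least $d+2$.

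While this chain is nonempty, its first nonempty layer contains a vertex of degree at most $d$. For the new layers this is (F2). Deleting vertices of the chain affects no remaining vertex outside it, except in $K$, where (F1) applies. Hence the whole chain is deleted before anything else.

If $\beta=0$, consider the moment when the sparse chain is gone. The dense chain and $K$ are intact, so there are at least $qd^2$ edges. There are at most $qd+(d+2w)+3w\le(q+2)d$ vertices. This gives the first bound.

If $\beta=1$, let $G'$ be the graph without the new layers of the dense chain. We charge its edges to their endpoints.

- An edge inside $K$ or inside a clique layer is split equally.
- Any other edge with an endpoint in $K$ or in a clique layer is charged to that endpoint.
- The remaining edges lie in $H^*$ and are charged arbitrarily.

No vertex receives more than $d/2+5w$. Thus every subgraph of $G'$ has density at most $d/2+5w$.

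At most $(q+1)d^2$ edges lie outside $G'$. Every graph in the peeling sequence that is not a subgraph of $G'$ contains the entire sparse chain, and so has at least $q^2d$ vertices. Every density encountered is therefore at most
$$\frac d2+5w+\frac{(q+1)d^2}{q^2d}\le d\left(\frac12+\frac7q\right).\qquad∎$$

**2.5 Proof of Theorem 2.1** Choose the largest $\ell$ for which $G(D)$ has at most $n$ vertices, and pad it with isolated vertices. Then $n=\Theta(N\ell^3)$, so
$$L=\Theta(n/\log^2n),\qquad NLb=\Theta(n^2/\log^4n).\tag{2}$$

Run a $T$-round algorithm on $G(D)$, with $D$ drawn from $\mu$. By Lemma 2.4 and (1), a correct output determines $\beta$ whenever $D$ is light. Thus the algorithm determines $\beta$ with probability at least $2/3-o(1)$.

Give $\lfloor k/2\rfloor$ machines to Alice and the rest to Bob. Each vertex belongs to either player with probability at least $1/3$. A bit of $D$ affects only edges among eight vertices, namely the two copies of each of its four vertices in $H(D)$. Different positions in a row have disjoint sets of eight vertices.

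Call a pair of bits *good* if Alice has all eight vertices of its first bit and Bob has all eight vertices of its second bit. Within a cell, the pairs are good independently, each with probability at least $3^{-16}$. The expected number of good pairs is at least $2b$. By Chernoff's bound and a union bound, every cell has at least $b$ good pairs, except with probability $Me^{-b/4}=o(1)$.

The partition is independent of $D$. We can therefore fix a partition with this property for which the success probability is at least $0.66$. Mark $b$ good pairs in each cell. Under this split, each player knows all edges incident to that player's vertices, and can simulate that player's machines.

One round costs two messages and at most $k^2W$ bits. At the end, the players announce $\beta$ using $O(1)$ more messages and $O(\log n)$ bits. For $\mathsf{MinPeel}$, they do so by comparing the positions of a fixed copy of $f(0)$ and a fixed copy of $f(1)$. Lemma 2.1 gives
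$$2T+O(1)\ge cL\qquad\text{or}\qquad Tk^2W+O(\log n)\ge cNLb .$$
Together with (2), this proves the theorem. ∎

## 3 Lower Bounds for Other Orderings and for Streams

THEOREM 3.1. (MaxPeel AND MCS) *The bound of Theorem 2.1 also holds for $\mathsf{MaxPeel}$ and $\mathsf{MCS}$, under the same assumptions.*

*Proof.* The simulation in Section 2.5 applies to any family of graphs of size $\Theta(N\ell^3)$ in which the table affects only the same sets of eight vertices and the output determines $\beta$.

For $\mathsf{MaxPeel}$, take the complement of the padded graph $G(D)$. Its maximum-degree orders are exactly the minimum-degree orders of the original graph.

For $\mathsf{MCS}$, add to $H^*$ a clique $K'$ of size $25\Lambda+2$, containing the prescribed first vertex. Join each $v\in H^*$ to $25\Lambda+1+\mathrm{off}(v)$ vertices of $K'$ other than the first one. Pad with isolated vertices.

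After $j\ge1$ vertices of $K'$ have been selected, each remaining vertex of $K'$ has $j$ selected neighbors, and every other vertex has at most $j-1$. Hence $K'$ is selected first. From then on, the number of selected neighbors of $v\in H^*$ is its score plus $25\Lambda+1$, so Lemma 2.2(b) applies. The copies of $f(\beta)$ then have the highest score and no unselected neighbors. They all precede the copies of $f(1-\beta)$. ∎

COROLLARY 3.1. (STREAMING) *Consider $\mathsf{GD}_\alpha$ for a fixed $\alpha<2$, or any of the three orderings. A randomized algorithm with error at most $1/3$ that makes $P$ passes over an arbitrarily ordered edge stream, using $S$ bits of memory, has $P=\Omega(n/\log^2n)$ or $PS=\Omega(n^2/\log^4n)$. With $S=\tilde O(n)$, the optimal number of passes is $\tilde\Theta(n)$.*

*Proof.* Fix any split. Bob streams the edges determined by the second bits of the marked pairs, and Alice streams all other edges. Passing the memory between them gives a protocol with $O(P)$ messages and $O(PS)$ bits. Apply Lemma 2.1 and (2). For the upper bound, use one pass for each greedy step. ∎

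## 4 Algorithms and the Limits of Conversion

THEOREM 4.1. (UPPER BOUNDS) *Let $W=\Theta(\log n)$ and $2\le k\le n$. The three orderings and $\mathsf{GD}_1$ can be solved deterministically in $O(n)$ rounds. For each constant $\alpha>2$, $\mathsf{GD}_\alpha$ can be solved with high probability in $\tilde O(n/k)$ rounds.*

*Proof.* The machines first exchange degree sums to learn the number $m$ of edges. In each greedy step, every machine announces its best vertex and that vertex's current degree or count. All machines choose the same winner and update their own vertices. In greedy peeling, the announced degrees also determine the number of remaining edges, and hence the returned density.

For $\alpha>2$, we use edge sampling as in [17]. Let $\rho$ be the maximum density of a subgraph, and assume $m>0$. Every execution of greedy peeling satisfies $\rho/2\le\mathrm{val}\le\rho$ [8].

Fix a small $\epsilon>0$, and sample each edge with probability $\xi=\min\{1,c_1\epsilon^{-2}n\log n/m\}$, where $c_1$ is a large constant. If $\xi<1$, then $\xi\rho\ge c_1\epsilon^{-2}\log n$. Apply Chernoff's bound, with a union bound over the at most $n^j$ vertex sets of each size $j$. With high probability, the maximum density of the sample divided by $\xi$ is a number $\tilde\rho\in(1\pm\epsilon)\rho$.

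The sample has $\tilde O(n)$ edges with high probability, and we stop otherwise. The machines exchange their sample sizes and number the sampled edges consecutively. They send edge $j$ through machine $j\bmod k$ to the designated machine, which takes $\tilde O(n/k)$ rounds. That machine outputs $\tilde\rho/(2+2\epsilon)$. This number lies in $[\mathrm{val}/\alpha,\mathrm{val}]$ when $\epsilon$ is small enough. ∎

**The Conversion Theorem.** Theorem 4.1(b) of [13] considers algorithms on an $n$-node clique that use $B$ broadcasts and $T_C=\tilde O(n)$ rounds. It converts them into $k$-machine algorithms with $\tilde O(B/k+T_C)$ rounds. The second term does not improve with $k$, and this is unavoidable.

COROLLARY 4.1. (LIMIT OF CONVERSION) *For no constant $\gamma>0$ can this bound be replaced, for all bounded-error broadcast algorithms, by $\tilde O(B/k+T_C/k^\gamma)$.*

*Proof.* We give a broadcast algorithm for $\mathsf{MinPeel}$ with $B,T_C=\tilde O(n)$. Each step finds the least pair (degree, label) by a standard sampling procedure (see [15]).

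In phase $i=0,\dots,\lceil\log_2n\rceil$, each remaining vertex tosses a coin with success probability $\xi_i=\min\{1,2^i/n\}$. On success, it announces its pair if that pair is smaller than all pairs announced in earlier phases of this step. The last phase guarantees that the minimum is announced.

For $i\ge1$, the vertex of rank $j$ can announce only if all $j-1$ smaller vertices failed their tosses in phase $i-1$. The expected number of announcements in phase $i$ is thus at most
$$\sum_{j\ge1}\xi_i(1-\xi_{i-1})^{j-1}\le2 .$$
Phase 0 has at most one in expectation. The whole algorithm takes $O(n\log n)$ rounds and $O(n\log n)$ expected broadcasts. Stopping at ten times this bound gives error at most $1/10$.

At $k=\lfloor\sqrt n\rfloor$, the proposed conversion would give $n^{1-\Omega(1)}$ rounds. This contradicts Theorem 2.1. ∎

## 5 Conclusion

Nearly linear speedup does not extend to all natural problems that two machines solve in $O(n)$ rounds. For $2\le k\le\sqrt n$, approximating the greedy density takes $\tilde\Theta(n)$ rounds for factors below 2, and $\tilde O(n/k)$ rounds for factors above 2.

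Our bounds are not tight for $k\gg\sqrt n$. Near $k=n$, stronger lower bounds meet the circuit-complexity barrier for the congested clique [10]. It also remains open whether the core decomposition admits linear speedup. Our construction depends on the order of the deletions, which the cores do not record.

## A Proof of Lemma 2.1

We first prove a bound for queries to the permutations, and then lift it to communication. A *batch* is a set of queries chosen before any of its answers is seen.

LEMMA A.1. *Suppose that an algorithm queries values $\pi_t(a)$ in at most $\kappa$ batches, with at most $J$ queries in total. It outputs $\beta$ with probability at most*
$$0.55+\frac\kappa L+\frac{13J}{NL}.$$

*Proof.* We may assume that the algorithm is deterministic. Call $(t,a)$ an *entry* of level $t$.

Answer each batch one level at a time, in the order $L,L-1,\dots,1$. If the requested entries would bring the number of revealed entries of a level above $N/11$, reveal the whole level. Otherwise reveal only the requested entries. At most $11J$ entries are ever revealed, and an incomplete level has at most $N/11$ revealed entries. Given the history, the permutations are independent uniform extensions of the revealed values.

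The *frontier* is the largest $j$ such that $(1,a_0),\dots,(j,a_{j-1})$ are all revealed. It changes only when $(j+1,a_j)$ is revealed, and we call this a *move* at level $j+1$. After a move, the next unrevealed entry on the path, if any, lies in a level already handled in this batch. So there is at most one move per batch.

Consider the moment just before a move at level $t$. Call an address *free* if it is not the value of a revealed entry of level $t$. There are at least $10N/11$ free addresses, and $a_t$ is uniform among them.

The *trail* of a free address $a$ is the maximal sequence of revealed entries
$$(t+1,a),\ (t+2,\pi_{t+1}(a)),\ \dots$$
The move advances the frontier by one plus the length of the trail of $a_t$. Different trails are disjoint, because the maps are permutations. If $Z$ is their union, the expected advance is at most $1+1.1|Z|/N$.

The sets $Z$ of different moves are disjoint. Indeed, suppose that an entry of level $t''$ belongs to $Z$ for a move at level $t$. Consider a later move at level $t'$, with $t<t'<t''$. The trail leading to that entry already contains a revealed entry of level $t'$. Its value is the only address that leads from level $t'$ to the given entry, and this address is not free.

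The sizes of the sets $Z$ therefore sum to at most $11J$. The expected final frontier is at most $\kappa+13J/N$. By Markov's inequality, the frontier reaches $L$ with probability at most $\kappa/L+13J/(NL)$.

Suppose instead that it stops at $j<L$. Condition on the history and on $\pi_{j+2},\dots,\pi_L$. Then $a_{j+1}$, and hence $a_L$, is uniform on at least $10N/11$ addresses. Any guess of the last bit is correct with probability at most $(N/2)/(10N/11)=0.55$. ∎

Write $\mathrm{IP}$ for inner product modulo 2 on $b$-bit strings. Its discrepancy is at most $2^{-b/2}$ [5]. The following is the round-preserving randomized lifting theorem of [9, Section 5], specialized to this function.

THEOREM A.1. (LIFTING [9]) *There is a constant $c_0$ such that the following holds for $M\ge2$ and $b\ge c_0\log_2M$. Let $\Pi$ be a two-party protocol on inputs $x,y\in(\{0,1\}^b)^M$, with at most $\kappa$ messages and at most $C\le2bM$ bits. There is a randomized algorithm that, on input $\zeta\in\{0,1\}^M$, makes $O(C/b+1)$ bit queries in at most $\kappa$ batches and outputs a transcript. Its output distribution is within statistical distance $2^{-\Omega(b)}$ of the transcript of $\Pi$ on a uniform pair $(x,y)$ satisfying $\mathrm{IP}(x_i,y_i)=\zeta_i$ for all $i$.*

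**Proof of Lemma 2.1.** Suppose that a protocol succeeds with probability at least $0.66$, using fewer than $cL$ messages and fewer than $cNLb$ bits.

Modify $\mu$ as follows. Choose all unmarked bits uniformly and independently of the permutations. Then choose the marked bits uniformly subject to the required cell values. Under $\mu$, the probability of a setting of the unmarked bits of a cell is proportional to one of the two numbers $1\pm2^{-b}$, and the conditional distribution of the marked bits is the same. The two distributions are therefore within distance $M2^{1-b}=o(1)$.

By averaging, fix the unmarked bits and the coins so that the success probability remains at least $0.66-o(1)$. Alice now holds the first bits of the marked pairs, and Bob holds the second bits. In each cell, these are uniform subject to their inner product being a bit of some $\pi_t(a)$ plus a known constant.

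Apply Theorem A.1. Its condition on $C$ holds because $M\ge NL$. Each bit query can be answered by one query to a permutation. We obtain an algorithm with at most $cL$ batches and $O(cNL+1)$ queries that outputs $\beta$ with probability at least $0.66-o(1)$. For a sufficiently small constant $c$, this contradicts Lemma A.1. ∎
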